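\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\B}{\mathsf{B}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Osc}{\mathrm{Osc}}

\begin{document}

\begin{center}
{\Large \textbf{The Exact Order of the Error of the Alive Particle Filter}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Jasra et al.~(2013) proved a time-uniform $\mathbb{L}_p$ bound for the alive particle filter, for $p\leq 4$, assuming strong mixing and success probabilities bounded away from $0$ and $1$. We remove these assumptions and determine the error itself. For every model on which the algorithm terminates, every horizon, test function, number of particles $N$ and $p\geq1$, we give a formula for the $\mathbb{L}_p$ error in the worst case over starting times and initial laws. The formula is exact up to universal constants. It follows that this error is $\mathcal{O}(N^{-1/2})$ uniformly in time if and only if the worst-case asymptotic variance is bounded, and that this variance then gives a Gaussian tail bound for every $N$. We also characterize time-uniform consistency and find the rate for all homogeneous finite models. The rate $N^{-1/2}$ can hold without exponential forgetting, and each rate $N^{-1/d}$, $d\geq2$, occurs.\\
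\textbf{Key Words:} Particle Filters, Feynman-Kac Formulae, Time-Uniform Bounds, Lower Bounds.
\end{abstract}

\section{Introduction}

Let $\{X_n\}_{n\geq1}$ be a Markov chain on measurable spaces $\mathsf{E}_n$, with kernels $M_n$, started from a point $x_0$, and let $\B_n\subseteq\mathsf{E}_n$ be measurable. The Feynman-Kac model with potentials $\mathbb{I}_{\B_n}$ has predictor
$$
\eta_n(\varphi)=\E[\varphi(X_n)\mid X_1\in\B_1,\dots,X_{n-1}\in\B_{n-1}].
$$
The filter is obtained by conditioning also on $X_n\in\B_n$. The alive particle filter approximates these laws by simulating, at each time, until $N$ samples have landed in $\B_n$. It was analyzed by Jasra et al.~(2013), whose work appeared in journal form as Del Moral et al.~(2015). Closely related schemes are due to Le Gland \& Oudjane (2004, 2006) and Amrein \& K\"unsch (2011).

Theorem 3.1 of Jasra et al.~(2013) assumes that, for some $\delta,c_0>0$ and all $n,x,y$,
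\begin{equation}\label{eq:M1}
M_n(x,\cdot)\geq\delta M_n(y,\cdot),\qquad c_0\leq M_n(x,\B_n)\leq 1-c_0 .
\end{equation}
It states that, for $p\in[1,4]$, the estimate of $\eta_n(\varphi)$ has $\mathbb{L}_p$ error at most $C_p\|\varphi\|_\infty/\sqrt{N-1}$ for all $n$. As the hypothesis does not depend on where the algorithm starts, this is a bound on the worst error over starting times and initial laws. We compute that worst error for a general model. The results are as follows.
\begin{enumerate}
\item For the filter, the worst $\mathbb{L}_p$ error at time $n$ lies between two universal multiples of
\begin{equation}\label{eq:intro}
\min_{0\leq k\leq n}\Big\{\beta_k^2+\frac{p\,V_{k+1}}{N-1}\Big\}^{1/2}.
\end{equation}
Here $\beta_k$ measures how much the exact answer depends on the state at time $k$, and $V_{k+1}$ is the largest asymptotic variance of a filter started after time $k$ (Theorem \ref{theo:main}). Theorem \ref{theo:pred} gives the corresponding formula for the predictor.
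\item There are necessary and sufficient conditions for a time-uniform rate $N^{-1/2}$, and for time-uniform consistency (Corollary \ref{cor:iff}).
\item The theorem of Jasra et al.~(2013) holds for all $p$, without $c_0$, with $C_p=C\sqrt p/\delta$ (Corollary \ref{cor:mixing}).
\item For homogeneous finite models the time-uniform error either stays bounded away from zero or is of order $N^{-1/\max(2,d)}$, for an explicit integer $d$ (Theorem \ref{theo:finite}).
\end{enumerate}

Earlier time-uniform results give upper bounds under sufficient conditions. Under mixing, $\mathbb{L}_p$ and exponential bounds for standard particle systems are in Del Moral (2004) and Del Moral \& Rio (2011); see Journel \& Rousset (2024) for continuous time. Le Gland \& Oudjane (2004) treat a filter with a random number of samples under mixing. O\c{c}afrain \& Villemonais (2016) obtain a rate slower than $N^{-1/2}$ for another scheme that cannot die out, assuming exponential forgetting. On non-compact spaces, Whiteley (2013) and Douc et al.~(2014) bound the asymptotic variance. Finite-$N$ bounds are given there by Caffarel et al.~(2024), by Del Moral \& Gerber (2026), and, uniformly in time at the rate $N^{-1/2}$, by Del Moral et al.~(2026). These non-compact results depend on the initial law and are not contained in ours. We know of no earlier matching upper and lower bounds valid for every model, and of no earlier result that turns a bound on the asymptotic variance, with no other hypothesis, into a time-uniform bound for finite $N$.

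Several of our tools are standard. Restarting the exact flow from the particle system goes back to Del Moral \& Guionnet (2001). The martingale of unnormalized estimates is from Del Moral (2004), and related non-asymptotic variance calculations are in C\'erou et al.~(2011) and Eberle \& Marinelli (2013). Two of the lower bounds use Le Cam's two-point method. The new ingredients are Lemma \ref{lem:mix}, by which bounded variance forces forgetting, and the use of bounded quadratic forms in Proposition \ref{prop:window} to carry variance bounds from the exact flow to the particles.

Section \ref{sec:algo} gives two examples and the algorithm. Section \ref{sec:theory} contains the general results, Section \ref{sec:finite} treats finite models and Section \ref{sec:summ} concludes. The technical results are proved in two appendices.

\section{Motivating Examples and Algorithm}\label{sec:algo}

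\subsection{Motivating Examples}\label{sec:ex}

In approximate Bayesian computation (ABC) for hidden Markov models, $X_n$ consists of a hidden state and a simulated observation. The set $\B_n$ requires the latter to be within $\epsilon$ of the data. The success probability then vanishes with $\epsilon$, so a useful bound should not involve $c_0$.

For a second example, take $\B_n=\{1,\dots,d\}$ with $d\geq2$. From state $x$ the chain stays put with probability $1/4$, moves to $x+1$ with probability $1/4$ if $x<d$, and is otherwise killed. Condition \eqref{eq:M1} fails, and the filter forgets its initial state only at rate $1/n$. We shall see that the time-uniform error is of order $N^{-1/d}$.

\subsection{Alive Filter}

Fix $N\geq2$ and put $K=N-1$. At time $1$, draw $x_1^1,x_1^2,\dots$ independently from $M_1(x_0,\cdot)$. At time $j\geq2$, draw $x_j^1,x_j^2,\dots$ independently from $m_{j-1}M_j$. Stop at the index $T_j$ of the $N$th draw that falls in $\B_j$. Retain the first $K$ such draws, call them $\xi_j^1,\dots,\xi_j^K$, and set
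$$
m_j=\frac1K\sum_{i=1}^K\delta_{\xi_j^i},\qquad
\eta_j^{T_j}=\frac1{T_j-1}\sum_{i=1}^{T_j-1}\delta_{x_j^i}.
$$
These are the estimates of the filter and of the predictor in Jasra et al.~(2013).

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions and Notations}

Our only standing assumption is that the algorithm terminates from every population: $M_1(x_0,\B_1)>0$, and $M_j(x,\B_j)>0$ for $j\geq2$ and $x\in\B_{j-1}$. Unless stated otherwise, $c,C,c_1,\dots$ are positive universal constants, and $a\asymp b$ means $cb\leq a\leq Cb$. We write $\cP(\B)$ for the probability measures on $\B$ and $\Osc(f)=\sup f-\inf f$. By convention $\infty\cdot0=0$.

Let $R_j(x,dy)=M_j(x,dy)\mathbb{I}_{\B_j}(y)$, a kernel from $\B_{j-1}$ to $\B_j$. For $j\leq l$ set
$$
R_{j,l}=R_{j+1}\cdots R_l,\qquad \Psi_{j,l}(\mu)=\frac{\mu R_{j,l}}{\mu R_{j,l}(1)},\qquad\Psi_j=\Psi_{j-1,j}.
$$
Given the past, the retained particles at time $j$ are i.i.d.~with law $\Psi_j(m_{j-1})$. We write $\P_{k,\nu}$ for the law of the algorithm started at time $k$ with retained particles i.i.d.~from $\nu\in\cP(\B_k)$.

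Fix a horizon $n$ and a bounded measurable $\varphi$ on $\B_n$. For $1\leq j\leq n$ and $\mu\in\cP(\B_j)$ define
$$
h_j=R_{j,n}(1),\qquad f_j=\frac{R_{j,n}(\varphi)}{h_j},\qquad \beta_j=\Osc(f_j),\qquad
u_j(\mu)=\frac{\mu(h_jf_j)}{\mu(h_j)}=\Psi_{j,n}(\mu)(\varphi).
$$
Thus $u_j(\mu)$ is the exact answer for the initial law $\mu$. We have $f_j(x)=u_j(\delta_x)$ and $u_j(\mu)=u_{j+1}(\Psi_{j+1}(\mu))$, so $\beta_1\leq\dots\leq\beta_n=\Osc(\varphi)$. With $\mu_l=\Psi_{j,l}(\mu)$, let
$$
S_j(\mu)=\sum_{l=j}^n\frac{\mu_l(h_l^2)}{\mu_l(h_l)^2},\qquad
W_j(\mu,a)=\sum_{l=j}^n\frac{\mu_l(h_l^2(f_l-a)^2)}{\mu_l(h_l)^2},\qquad
\sigma_j^2(\mu)=W_j(\mu,u_j(\mu)).
$$
Each summand of $S_j$ is at least $1$. The quantity $\sigma_j^2(\mu)$ is the asymptotic variance of $\sqrt K\,(m_n(\varphi)-u_j(\mu))$ under $\P_{j,\mu}$ (Del Moral 2004, Chapter 9). We use only the formula and not the limit theorem.

Call a family $\cC=(\cC_j)$ \emph{admissible} if each $\cC_j$ is a non-empty convex subset of $\cP(\B_j)$ and $\Psi_j(\cP(\B_{j-1}))\subseteq\cC_j$ for $j\geq2$. For such a family put
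$$
\Sigma_j=\sup_{\mu\in\cC_j}\sigma_j^2(\mu),\qquad
\rho_j=\sup_{\mu\in\cC_j}\frac{\|h_j\|_\infty}{\mu(h_j)},\qquad
U_k=\max_{k\leq j\leq n}\max\{\Sigma_j,\rho_j\beta_j^2\}.
$$
These may be infinite. For $\mu\in\cC_j$, the $l$th summands of $S_j(\mu)$ and $\sigma_j^2(\mu)$ are at most $\rho_l$ and $\rho_l\beta_l^2$ respectively.

The \emph{full} family is $\cC_j=\cP(\B_j)$. For it, $\rho_j=\sup h_j/\inf h_j$, and we define
$$
V_k=\max_{k\leq j\leq n}\ \sup_{\mu\in\cP(\B_j)}\sigma_j^2(\mu).
$$
Finally, with $\beta_0=U_{n+1}=V_{n+1}=0$ and $L>0$,
$$
r_\cC(L)=\min_{0\leq i\leq n}\Big\{\beta_i^2+\frac{U_{i+1}}L\Big\}^{1/2},\qquad
r(L)=\min_{0\leq i\leq n}\Big\{\beta_i^2+\frac{V_{i+1}}L\Big\}^{1/2}.
$$
We write $r(n,\varphi;L)$ and $V_k(n,\varphi)$ when the dependence on $n$ and $\varphi$ matters.

\subsection{Filter}

We begin with the upper bound, which holds for any admissible family. The technical results for this subsection are in Appendix \ref{app:filter}.

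\begin{theorem}\label{theo:upper}
For every admissible $\cC$, $1\leq k\leq n$, $\nu\in\cC_k$, $N\geq2$ and $t,p\geq1$,
$$
\P_{k,\nu}\big(|m_n(\varphi)-u_k(\nu)|>C\,r_\cC(K/t)\big)\leq8e^{-t},\qquad
\E_{k,\nu}[|m_n(\varphi)-u_k(\nu)|^p]^{1/p}\leq C\,r_\cC(K/p).
$$
\end{theorem}

\begin{proof}
Let $L=K/t$ and $\theta=L/\Lambda$, where $\Lambda\geq1$ is the universal constant of Proposition \ref{prop:window}. Call a time $j$ \emph{regular} if $\rho_j\leq\theta$ and $\sup_{\cC_j}S_j\leq\theta$. Let $q$ be the last time in $\{1,\dots,n\}$ that is not regular, with $q=0$ if there is none.

We first show that, if $q\geq1$, then
\begin{equation}\label{eq:dich}
\text{either}\quad\rho_q>\theta/2,\qquad\text{or}\quad q<n\ \text{ and }\ \beta_q^2\leq288\,\Sigma_{q+1}/\theta .
\end{equation}
Suppose that $\rho_q\leq\theta/2$. Then some $\mu\in\cC_q$ has $S_q(\mu)>\theta$, and the first summand of $S_q(\mu)$ is at most $\theta/2$. Hence $q<n$, and $\mu'=\Psi_{q+1}(\mu)$ has $S_{q+1}(\mu')>\theta/2$. Since $f_q(x)=u_{q+1}(\Psi_{q+1}(\delta_x))$, Lemma \ref{lem:mix} gives $|f_q(x)-u_{q+1}(\mu')|^2\leq72\,\Sigma_{q+1}/\theta$ for all $x\in\B_q$. This proves \eqref{eq:dich}. In both cases $\beta_q^2\leq288\,U_q/\theta$.

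Next we show that $q$ nearly attains the minimum in $r_\cC(L)$. Put $\bar r^2=\beta_q^2+U_{q+1}/L$. If $i<q$, then $U_{i+1}\geq U_q\geq U_{q+1}$, so $\bar r^2\leq(288\Lambda+1)U_{i+1}/L$. Now let $i\geq q$. For $q<j\leq i$ and $\mu\in\cC_j$, split the sum $\sigma_j^2(\mu)$ after its $i$th term. Regularity of $j$ gives $\sigma_j^2(\mu)\leq\theta\beta_i^2+U_{i+1}$ and $\rho_j\beta_j^2\leq\theta\beta_i^2$. Therefore
$$
U_{q+1}\leq\theta\beta_i^2+U_{i+1},\qquad \bar r^2\leq2\beta_i^2+U_{i+1}/L .
$$
We conclude that $\bar r\leq Cr_\cC(L)$. The choice $i=n$ also shows that $U_{q+1}<\infty$.

If $q=n$, the error is at most $\beta_n=\bar r$. If $k>q$, apply Proposition \ref{prop:window}(a) with $U=U_{q+1}$, letting $U\downarrow0$ if $U_{q+1}=0$. If $k\leq q<n$, apply it conditionally on $m_q$, from time $q+1$ with initial law $\Psi_{q+1}(m_q)\in\cC_{q+1}$, and note that
$$
|u_{q+1}(\Psi_{q+1}(m_q))-u_k(\nu)|=|u_q(m_q)-u_q(\Psi_{k,q}(\nu))|\leq\beta_q.
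$$
In all cases the error is at most $\beta_q+20\sqrt{U_{q+1}/L}\leq21\bar r$ with probability at least $1-8e^{-t}$. This is the first claim.

For $y\geq1$ we have $r_\cC(K/(py^2))\leq y\,r_\cC(K/p)$. Hence the error exceeds $Cy\,r_\cC(K/p)$ with probability at most $8e^{-py^2}$. The second claim follows from
$$
1+8\int_1^\infty py^{p-1}e^{-py^2}dy\leq1+8\int_1^\infty pe^{-py}dy\leq4 .\qedhere
$$
\end{proof}

The worst-case error of the filter is
$$
e_p(n,N,\varphi)=\max_{1\leq k\leq n}\ \sup_{\nu\in\cP(\B_k)}\E_{k,\nu}[|m_n(\varphi)-u_k(\nu)|^p]^{1/p}.
$$
The following is our main result.

\begin{theorem}\label{theo:main}
There are universal constants $0<c<C<\infty$ such that, for every model, $n\geq1$, $N\geq2$, $p\geq1$ and bounded measurable $\varphi$,
$$
c\;r\Big(\frac{N-1}p\Big)\leq e_p(n,N,\varphi)\leq C\;r\Big(\frac{N-1}p\Big).
$$
\end{theorem}

\begin{proof}
Take the full family. Lemma \ref{lem:mix} gives $V_k\leq U_k\leq576V_k$, so the upper bound follows from Theorem \ref{theo:upper}.

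For the lower bound, let $L$, $\theta$ and $q$ be as in the previous proof, with $t=p$. It is enough to prove that $e_p\geq c\sqrt{V_{q+1}/L}$ and $e_p\geq c\beta_q$.

For the first inequality we may suppose $V_{q+1}>0$. Choose $k>q$ and $\nu$ with $\sigma_k^2(\nu)\geq V_{q+1}/2\geq U_{q+1}/1152$. By Proposition \ref{prop:window}(b), the error under $\P_{k,\nu}$ is at least $c\sqrt{U_{q+1}/L}$ with probability at least $e^{-Cp}$. Taking the $\mathbb{L}_p$ norm gives the inequality.

For the second we may suppose $\beta_q>0$. If the second case of \eqref{eq:dich} holds, it follows from the first inequality. Otherwise $\rho_q>\theta/2$, so there are $x,y\in\B_q$ with $h_q(y)\geq\max\{1,\theta/2\}h_q(x)$. The function $z\mapsto(f_q(x)+f_q(z))/2$ has oscillation $\beta_q/2$. Choose $z$ at which it differs from $f_q(y)$ by at least $\beta_q/5$. Define probability measures
$$
\nu_0\propto\frac{\delta_x}{h_q(x)}+\frac{\delta_z}{h_q(z)},\qquad\nu_1=(1-\alpha)\nu_0+\alpha\delta_y,\qquad\alpha=\min\{1/2,1/\theta\}.
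$$
Then $u_q(\nu_0)=(f_q(x)+f_q(z))/2$, while $\nu_0(h_q)\leq2h_q(x)$ and $\alpha h_q(y)\geq h_q(x)/2$. It follows that
$$
|u_q(\nu_1)-u_q(\nu_0)|=\frac{\alpha h_q(y)}{\alpha h_q(y)+(1-\alpha)\nu_0(h_q)}\,|f_q(y)-u_q(\nu_0)|\geq\frac{\beta_q}{25}.
$$
On the other hand, $\P_{q,\nu_1}\geq(1-\alpha)^K\P_{q,\nu_0}$ and $(1-\alpha)^K\geq e^{-2K/\theta}=e^{-2\Lambda p}$. Thus $m_n(\varphi)$ is within $e_p$ of $u_q(\nu_0)$, and within $e^{2\Lambda}e_p$ of $u_q(\nu_1)$, in $\mathbb{L}_p(\P_{q,\nu_0})$. Hence $\beta_q/25\leq(1+e^{2\Lambda})e_p$.
\end{proof}

\begin{rem}
The two proofs use only that $0<R_j(1)\leq1$ and that the particles are conditionally i.i.d.~with law $\Psi_j(m_{j-1})$. The theorems therefore also hold for the bootstrap filter with multinomial resampling and potentials $0<G_j\leq1$, on taking $R_j(x,dy)=G_{j-1}(x)M_j(x,dy)$.
\end{rem}

\subsection{Predictor}

Now let $\varphi$ be bounded and measurable on $\mathsf{E}_n$. Start the algorithm at a time $k\leq n$, with the first draws taken from any law on $\mathsf{E}_k$ that charges $\B_k$, and let $\eta_n$ be the corresponding exact predictor. Let $e_p^{\rm pred}(n,N,\varphi)$ be the supremum of $\E[|\eta_n^{T_n}(\varphi)-\eta_n(\varphi)|^p]^{1/p}$ over these starts. This is the error considered by Jasra et al.~(2013).

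\begin{theorem}\label{theo:pred}
For every model, $n\geq1$, $N\geq2$ and $p\geq1$,
$$
e_p^{\rm pred}(n,N,\varphi)\asymp r\big(n-1,M_n(\varphi);K/p\big)+\Osc(\varphi)\min\{1,\sqrt{p/K}\},
$$
where the first term is absent if $n=1$.
\end{theorem}

\begin{proof}
We may assume $\Osc(\varphi)>0$. For a start before time $n$, write
\begin{equation}\label{eq:pred}
\eta_n^{T_n}(\varphi)-\eta_n(\varphi)=\big[\eta_n^{T_n}(\varphi)-m_{n-1}M_n(\varphi)\big]+\big[m_{n-1}M_n(\varphi)-\eta_n(\varphi)\big].
\end{equation}
The second bracket is the error of the filter at time $n-1$ for the function $M_n(\varphi)$. Given the past, the first bracket is the error of an algorithm started at time $n$.

Consider such an algorithm, with draws i.i.d.~from $\mu$. The averages $Y_s=s^{-1}\sum_{i\leq s}\varphi(x_n^i)-\mu(\varphi)$ form a reverse martingale. Doob's inequality and Hoeffding's lemma give
$$
\P\Big(\sup_{s\geq K}|Y_s|>x\Big)\leq2\exp\{-2Kx^2/\Osc(\varphi)^2\}.
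$$
As $T_n-1\geq K$, the $\mathbb{L}_p$ norm of $Y_{T_n-1}$ is at most $C\Osc(\varphi)\min\{1,\sqrt{p/K}\}$, whatever the value of $\mu(\B_n)>0$. With Theorem \ref{theo:main}, this proves the upper bound.

For the lower bound, \eqref{eq:pred} gives $e_p(n-1,N,M_n(\varphi))\leq2e_p^{\rm pred}$, which accounts for the first term. Next, pick $x\in\B_n$ and $y\in\mathsf{E}_n$ with $|\varphi(x)-\varphi(y)|\geq\Osc(\varphi)/3$, and put $\alpha=\frac12\min\{1,\sqrt{p/K}\}$. Let $P_0$ and $P_1$ be the laws of $(x_n^1,\dots,x_n^{T_n})$ when $\mu=a\delta_x+(1-a)\delta_y$, with $a=1/2$ and $a=1/2+\alpha$ respectively. Since $\E[T_n]\leq2N\leq4K$, Wald's identity gives $\mathrm{KL}(P_1\|P_0)\leq4K\cdot4\alpha^2\leq4p$. The Bretagnolle-Huber inequality (Tsybakov 2009, Lemma 2.6) states that
$$
P_0(A)+P_1(A^c)\geq\tfrac12e^{-\mathrm{KL}(P_1\|P_0)}\quad\text{for every event }A.
$$
The two targets differ by at least $\alpha\Osc(\varphi)/3$. So under one of the two laws the error is at least $\alpha\Osc(\varphi)/6$ with probability at least $e^{-4p}/4$. This accounts for the second term.
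\end{proof}

\subsection{Time-Uniform Bounds}

Taking suprema over $n\geq1$ and $\Osc(\varphi)\leq1$, define
$$
\bar e_p(N)=\sup e_p(n,N,\varphi),\qquad\bar r(L)=\sup r(n,\varphi;L),\qquad\bar V=\sup V_1(n,\varphi).
$$
Let $\beta_{j,n}$ be the supremum of $\beta_j$ over $\Osc(\varphi)\leq1$, which is the Dobrushin coefficient of the kernel $x\mapsto\Psi_{j,n}(\delta_x)$. Let $\rho_{j,n}=\sup R_{j,n}(1)/\inf R_{j,n}(1)$.

\begin{cor}\label{cor:iff}
For every model and every $p\geq1$:
\begin{enumerate}
\item[(a)] $\sup_{N\geq2}\sqrt{N-1}\;\bar e_p(N)\asymp\sqrt{p\bar V}$. So the time-uniform rate $N^{-1/2}$ holds if and only if $\bar V<\infty$. In that case, for all $k,\nu,n,N$ and $t\geq1$,
$$
\P_{k,\nu}\Big(|m_n(\varphi)-u_k(\nu)|>C\,\Osc(\varphi)\sqrt{t\bar V/(N-1)}\Big)\leq8e^{-t}.
$$
For the predictor, the same rate holds if and only if $V_1(n-1,M_n(\varphi))$ is bounded over $n\geq2$ and $\Osc(\varphi)\leq1$.
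\item[(b)] $\bar e_p(N)\to0$ as $N\to\infty$ if and only if, for every $\varepsilon>0$,
\begin{equation}\label{eq:cons}
\sup\{\,n-j+\rho_{j,n}\;:\;1\leq j\leq n,\ \beta_{j,n}>\varepsilon\,\}<\infty.
\end{equation}
If this fails, then $\inf_N\bar e_p(N)>0$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) As $L\to\infty$, the quantity $L\,r(L)^2=\min_i\{L\beta_i^2+V_{i+1}\}$ increases to $\min\{V_{i+1}:\beta_i=0\}$. If $\beta_i=0$, the summands of $\sigma_j^2$ with $l\leq i$ vanish, so $V_{i+1}=V_1$. The limit is therefore $V_1$. The claims follow from Theorems \ref{theo:upper}--\ref{theo:pred}.

(b) The function $\bar r$ is non-increasing. By Theorem \ref{theo:main}, it suffices to show that \eqref{eq:cons} holds for all $\varepsilon$ exactly when $\inf\bar r=0$.

Suppose the supremum in \eqref{eq:cons} is at most $A$. Given $n$ and $\varphi$ with $\Osc(\varphi)\leq1$, let $i$ be the last time with $\beta_i\leq\varepsilon$. Then $n-i\leq A$, and $\rho_j\leq A$ for $j>i$. So $V_{i+1}\leq A^2$ and $\bar r(L)^2\leq\varepsilon^2+A^2/L$.

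Conversely, suppose $\bar r(L)\leq\varepsilon$ and $\beta_{j,n}>\varepsilon$. Choose $\varphi$ with $\Osc(\varphi)\leq1$ and $\beta_j>\varepsilon$. The minimizing $i$ in $r(L)$ satisfies $i<j$, so $\Sigma_j\leq L\varepsilon^2$. Lemma \ref{lem:mix} then gives $n-j+1\leq S_j\leq144L$ and $\rho_{j,n}\leq576L$.
\end{proof}

\begin{cor}\label{cor:mixing}
Suppose only that $M_j(x,\cdot)\geq\delta M_j(y,\cdot)$ for $j\geq2$ and $x,y\in\B_{j-1}$, where $\delta\in(0,1]$. Then for all $n\geq1$, $N\geq2$ and $p\geq1$,
$$
\E[|\eta_n^{T_n}(\varphi)-\eta_n(\varphi)|^p]^{1/p}\leq\frac{C\sqrt p\;\Osc(\varphi)}{\delta\sqrt{N-1}}.
$$
\end{cor}

\begin{proof}
For any horizon and test function we have $\rho_j\leq1/\delta$. Also $f_j=P_{j+1}(f_{j+1})$, with the Markov kernel $P_{j+1}(x,dz)=R_{j+1}(x,dz)h_{j+1}(z)/h_j(x)$. If $h_j(x)\leq h_j(y)$, then $P_{j+1}(x,\cdot)\geq\delta P_{j+1}(y,\cdot)$. Hence $\beta_j\leq(1-\delta)\beta_{j+1}$, and $\bar V\leq\delta^{-1}\sum_{l\geq0}(1-\delta)^{2l}\leq\delta^{-2}$. Now apply Theorem \ref{theo:pred}.
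\end{proof}

\begin{rem}
A smaller admissible family allows $\inf_xM_j(x,\B_j)=0$. Suppose there are $a>0$ and $\varpi_j\in\cP(\B_j)$ with $\Psi_j(\delta_x)\geq a\varpi_j$ for $j\geq2$ and all $x$, and $\varpi_j(h_j)\geq a\|h_j\|_\infty$ for all $j\leq n$. This is a one-step form of the conditions of Champagnat \& Villemonais (2016). The family $\cC_j=\{\mu:\mu\geq a\varpi_j\}$ is admissible, with $\rho_j\leq a^{-2}$. The kernel $P_{j+1}$ above dominates a fixed measure of mass at least $a^2$, so $\beta_j\leq(1-a^2)\beta_{j+1}$. Theorem \ref{theo:upper} then bounds the error by $Ca^{-2}\Osc(\varphi)\sqrt{p/K}$ for $\nu\in\cC_1$.
\end{rem}

\section{Finite Models}\label{sec:finite}

Let $\B_n=\B$ be a finite set with at least two points, and let $R_n=R$. Thus $R$ is a non-negative matrix with positive row sums. A communicating class of $R$ is \emph{final} if no other class can be reached from it, and \emph{basic} if its spectral radius equals that of $R$. Let $d(x)$ be the largest number of basic classes that a path from $x$ can visit, and let $d=\max_xd(x)$. For the conditioned laws of such reducible chains, see Champagnat \& Villemonais (2022).

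In this section and in Appendix \ref{app:finite}, the constants implied by $\asymp$, $\lesssim$ and $\gtrsim$ may depend on $R$.

\begin{theorem}\label{theo:finite}
If $R$ has exactly one final class, and this class is basic and aperiodic, then for all $N\geq2$ and $p\geq1$,
$$
\bar e_p(N)\asymp\min\Big\{1,\frac p{N-1}\Big\}^{1/\max(2,d)}.
$$
In every other case $\inf_N\bar e_p(N)>0$.
\end{theorem}

\begin{proof}
If there are two final classes, or a periodic one, then there are two states whose laws have disjoint supports at all later times. Hence $\beta_{j,n}=1$ for all $j\leq n$. Suppose instead that there is a single final class $F$ and that it is not basic. A left Perron probability vector $\nu$ of $R$ then has $\nu(F)<1$ and is fixed by $\Psi_{j,n}$. Comparing it with a start in $F$ gives $\beta_{j,n}\geq1-\nu(F)$. In both cases \eqref{eq:cons} fails.

Now assume the hypothesis. By Theorem \ref{theo:main}, we must show that $\bar r(L)\asymp\min\{1,L^{-1/\max(2,d)}\}$. Since $V_n\geq\beta_n^2/4$, we always have $\frac12\min\{1,L^{-1/2}\}\leq\bar r(L)\leq1$. If $d\leq2$, Lemma \ref{lem:finite} gives $\bar V<\infty$, and we are done.

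Let $d\geq3$ and $L\geq1$, and put $m=\lceil L^{1/d}\rceil$. Taking $i=\max\{n-m,0\}$ in $r(L)$, Lemma \ref{lem:finite} gives
$$
\bar r(L)^2\lesssim m^{-2}+m^{d-2}/L\lesssim L^{-2/d}.
$$
For the reverse inequality, take $n>m$ and the test function in the last part of that lemma. If $i\geq n-m$, then $\beta_i^2\gtrsim m^{-2}$. If $i<n-m$, then $V_{i+1}\gtrsim m^{d-2}$. Hence $\bar r(L)^2\gtrsim L^{-2/d}$.
\end{proof}

\begin{rem}
In the second example of Section \ref{sec:ex} all $d$ classes are basic, so the rate is $N^{-1/d}$. When $d=2$, the sum $\sum_j\rho_{j,n}\beta_{j,n}$ that appears in the usual telescoping argument grows linearly in $n$. The error is nevertheless $\mathcal{O}(N^{-1/2})$ uniformly in time, with Gaussian tails.
\end{rem}

\section{Summary}\label{sec:summ}

Up to universal constants, the worst-case error of the alive particle filter is the trade-off \eqref{eq:intro} between forgetting and asymptotic variance. This decides which models satisfy a time-uniform bound of the kind proved by Jasra et al.~(2013).

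Two limitations should be kept in mind. The constants have not been optimized and are large. Also, the lower bounds concern the worst initial law, which may depend on $n$ and $N$. For example, linear Gaussian ABC models have $\rho_{n-1,n}=\infty$, so \eqref{eq:cons} fails and no bound can be uniform over initial laws. We do not determine the error of such models for one fixed initial law.

\appendix

\section{Technical Results for the Filter}\label{app:filter}

For $\mu\in\cP(\B_j)$, $j\leq l\leq n$ and a function $g\geq0$, the identity $\mu_l(h_l)=\mu(h_j)/\mu R_{j,l}(1)$ gives
\begin{equation}\label{eq:quad}
\frac{\mu_l(g)}{\mu_l(h_l)^2}=\frac{\mu R_{j,l}(1)\;\mu R_{j,l}(g)}{\mu(h_j)^2}.
\end{equation}
The right side is unchanged if $\mu$ is rescaled, and its numerator is increasing in $\mu$. We call the probability measure proportional to $\mu/\mu(h_j)+\mu'/\mu'(h_j)$ the \emph{balanced mixture} of $\mu$ and $\mu'$.

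\begin{lem}\label{lem:mix}
For an admissible family and $\mu,\mu'\in\cC_j$,
$$
|u_j(\mu)-u_j(\mu')|^2S_j(\mu)\leq36\,\Sigma_j,\qquad W_j(\mu,u_j(\mu'))\leq25\,\Sigma_j.
$$
For the full family, $\beta_j^2S_j(\mu)\leq144\,\Sigma_j$ and $\rho_j\beta_j^2\leq576\,\Sigma_j$.
\end{lem}

\begin{proof}
Let $a=u_j(\mu)$, $a'=u_j(\mu')$ and $a^*=(a+a')/2$. The balanced mixture $\mu^*$ lies in $\cC_j$ by convexity, and $u_j(\mu^*)=a^*$. Applying \eqref{eq:quad} to $\mu/\mu(h_j)+\mu'/\mu'(h_j)$ gives $W_j(\mu,a^*)\leq4W_j(\mu^*,a^*)\leq4\Sigma_j$.

On sequences of functions $F=(F_l)$, consider the seminorm defined by $\|F\|^2=\sum_{l=j}^n\mu_l(h_l^2F_l^2)/\mu_l(h_l)^2$. We have $\|f-a\|\leq\sqrt{\Sigma_j}$, $\|f-a^*\|\leq2\sqrt{\Sigma_j}$ and $\|1\|^2=S_j(\mu)$. The first two claims follow from
$$
a-a'=2[(f-a^*)-(f-a)],\qquad f-a'=2(f-a^*)-(f-a).
$$

For the full family, $\sup_{\mu'}|a-a'|\geq\beta_j/2$, which gives the third claim. If $\mu$ is the balanced mixture of $\delta_x$ and $\delta_y$, the first summand of $S_j(\mu)$ is
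$$
\tfrac14\big(h_j(x)^{-1}+h_j(y)^{-1}\big)\big(h_j(x)+h_j(y)\big)\geq\frac{h_j(y)}{4h_j(x)}.
$$
So $\rho_j\leq4\sup_\mu S_j(\mu)$, which gives the last claim.
\end{proof}

We use the inequality of Freedman (1975) in the following form. If a martingale $Y$ starts at $0$, has increments bounded by $b$, and has predictable quadratic variation at most $v$, then
$$
\P(\max|Y|\geq x)\leq2\exp\{-x^2/(2v+2bx/3)\}.
$$

\begin{prop}\label{prop:window}
There is a universal $\Lambda\geq1$ with the following property. Let $\cC$ be admissible, $k\leq n$, $\nu\in\cC_k$, $u=u_k(\nu)$, $t\geq1$ and $\theta,U\in(0,\infty)$. Suppose that $K\geq\Lambda\theta t$ and that, for $k\leq j\leq n$,
$$
\rho_j\leq\theta,\qquad\sup_{\cC_j}S_j\leq\theta,\qquad\Sigma_j\leq U,\qquad\rho_j\beta_j^2\leq U.
$$
Then:
\begin{enumerate}
\item[(a)] $\P_{k,\nu}(|m_n(\varphi)-u|>20\sqrt{Ut/K})\leq8e^{-t}$.
\item[(b)] If also $\sigma_k^2(\nu)\geq\kappa U$, where $\kappa=1/1152$, then $\P_{k,\nu}(|m_n(\varphi)-u|\geq c\sqrt{Ut/K})\geq e^{-Ct}$.
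\end{enumerate}
\end{prop}

\begin{proof}
We enlarge $\Lambda$ finitely many times below; no other constant depends on it. Note that $\theta\geq\rho_n=1$ and $n-k+1\leq S_k(\nu)\leq\theta$. For each $j\geq k$ we have $u=u_j(\Psi_{k,j}(\nu))$ with $\Psi_{k,j}(\nu)\in\cC_j$. In particular $|f_j-u|\leq\beta_j$.

\textbf{Step 1: two martingales.} Let $\bar m_k=\nu$ and $\bar m_j=\Psi_j(m_{j-1})$ for $j>k$, so that $\bar m_j\in\cC_j$. Put
$$
w_j=\frac{h_j}{\bar m_j(h_j)}\leq\theta,\qquad A_j=\prod_{l=k}^{j-1}m_l(w_l).
$$
We reveal the retained particles one at a time. The index $(j,i)$, $0\leq i\leq K$, is the moment at which $\xi_j^1,\dots,\xi_j^i$ and all earlier generations are known. Thus $(j,K)$ and $(j+1,0)$ are the same moment. Define a positive measure on $\B_j$ and two real processes by
$$
\lambda_{j,i}=\frac{A_jw_j}K\Big(\sum_{s\leq i}\delta_{\xi_j^s}+(K-i)\bar m_j\Big),\qquad Z_{j,i}=\lambda_{j,i}(1),\qquad X_{j,i}=\lambda_{j,i}(f_j-u).
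$$
At both $(j,K)$ and $(j+1,0)$ we have $Z=A_{j+1}$ and $X=A_{j+1}(u_j(m_j)-u)$, so the definitions agree. The increment
$$
\Delta\lambda=\lambda_{j,i}-\lambda_{j,i-1}=A_jw_j(\delta_{\xi_j^i}-\bar m_j)/K
$$
has conditional mean zero. Hence $Z$ and $X$ are martingales, started from $1$ and $0$, and
\begin{equation}\label{eq:ratio}
m_n(\varphi)-u=X_{n,K}/Z_{n,K}.
\end{equation}

\textbf{Step 2: two quadratic forms.} For $\iota\in\{0,1\}$ let $v_l^\iota(\mu)=\mu(g_l^\iota)/\mu(h_l)^2$, where
$$
g_l^0=h_l^2/\theta,\qquad g_l^1=h_l^2(f_l-u)^2/(25U).
$$
By the hypotheses and Lemma \ref{lem:mix},
\begin{equation}\label{eq:le1}
\sum_{l=j}^nv_l^\iota(\mu_l)\leq1\qquad\text{for }k\leq j\leq n,\ \mu\in\cC_j.
\end{equation}
Define a symmetric function on $\B_j^2$, with $b_n^\iota=0$, by
$$
b_j^\iota(x,y)=\sum_{l=j+1}^n\frac{R_{j,l}(1)(x)\,R_{j,l}(g_l^\iota)(y)+R_{j,l}(1)(y)\,R_{j,l}(g_l^\iota)(x)}{2h_j(x)h_j(y)},
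$$
and extend it bilinearly to signed measures. Let $\mu\in\cP(\B_j)$ be arbitrary and put $\tilde\mu=h_j\mu/\mu(h_j)$. By \eqref{eq:quad}, and by \eqref{eq:le1} applied to $\Psi_{j+1}(\mu)\in\cC_{j+1}$,
\begin{equation}\label{eq:b}
b_j^\iota(\tilde\mu,\tilde\mu)=\sum_{l=j+1}^nv_l^\iota(\mu_l)\leq1.
\end{equation}
Choosing $\mu$ so that $\tilde\mu=(\delta_x+\delta_y)/2$ shows that $0\leq b_j^\iota\leq2$ everywhere. Now set
$$
D_{j,i}^\iota=\sum_{l=k}^jA_l^2v_l^\iota(\bar m_l)+b_j^\iota(\lambda_{j,i},\lambda_{j,i}).
$$
Applying \eqref{eq:b} to $m_j$ and to $\bar m_{j+1}$ shows that $D^\iota_{j,K}=D^\iota_{j+1,0}$. The initial values are $D^0_{k,0}=S_k(\nu)/\theta\leq1$ and $D^1_{k,0}=\sigma_k^2(\nu)/(25U)\leq1$.

\textbf{Step 3: stopping.} Let $\varepsilon=\kappa/100$. Let $\tau$ be the first moment at which one of $Z,D^0,D^1$ differs from its initial value by more than $\varepsilon$, with $\tau=\infty$ if there is none. If $\tau>(j,i-1)$, then
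\begin{equation}\label{eq:stop}
A_j\leq\frac32,\qquad Z_{j,i-1}\leq\frac32,\qquad\sum_{l=k}^jA_l^2v_l^\iota(\bar m_l)\leq\frac32 .
\end{equation}
For such a step, the total mass of $|\Delta\lambda|$ is at most $\zeta=A_j(w_j(\xi_j^i)+1)/K\leq3\theta/K$. Since $\bar m_j(w_j^2)\geq1$,
$$
\E[\zeta^2\mid\text{past}]=\frac{A_j^2(\bar m_j(w_j^2)+3)}{K^2}\leq\frac{4\theta A_j^2v_j^0(\bar m_j)}{K^2}.
$$
Each generation has $K$ steps. By \eqref{eq:stop}, these conditional second moments sum to at most $6\theta/K$ over all steps up to $\tau$.

We have $|\Delta Z|\leq\zeta$ and
$$
\Delta D^\iota=2b_j^\iota(\lambda_{j,i-1},\Delta\lambda)+b_j^\iota(\Delta\lambda,\Delta\lambda).
$$
The first term has conditional mean zero and modulus at most $6\zeta$. The second has modulus at most $2\zeta^2$, and $\zeta\leq1$ for $\Lambda\geq3$. The stopped process $D^\iota$ therefore has total drift at most $12\theta/K$ in modulus, which is at most $\varepsilon/2$ for large $\Lambda$. Its martingale part has increments at most $48\theta/K$ and predictable quadratic variation at most $384\theta/K$. Freedman's inequality with $x=\varepsilon/2$, applied to $Z$ and to the two martingale parts, gives
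\begin{equation}\label{eq:tau}
\P(\tau<\infty)\leq6e^{-c_1K/\theta}.
\end{equation}

\textbf{Step 4: proof of (a).} Stop $X$ at $\tau$. Let $\bar X$ be its final value, $X^*$ its maximal modulus and $Q$ its predictable quadratic variation. As $|w_j(f_j-u)|\leq\rho_j\beta_j\leq\sqrt{\theta U}$, its increments are at most $3\sqrt{\theta U}/K$. The conditional variance of a step in generation $j$, before stopping, is
\begin{equation}\label{eq:var}
K^{-2}\big\{25U\,A_j^2v_j^1(\bar m_j)-X_{j,0}^2\big\}.
\end{equation}
By \eqref{eq:stop}, $Q\leq38U/K$. Hence
\begin{equation}\label{eq:X}
\P(X^*\geq x)\leq2\exp\Big\{-\frac{Kx^2}{76U+2x\sqrt{\theta U}}\Big\}.
\end{equation}
For $x=10\sqrt{Ut/K}$ the right side is at most $2e^{-t}$, because $\theta t\leq K$. On $\{\tau=\infty\}$ we have $1/2\leq Z_{n,K}\leq3/2$. So (a) follows from \eqref{eq:ratio} and \eqref{eq:tau} once $\Lambda\geq1/c_1$.

\textbf{Step 5: proof of (b).} Let $\Omega=\{\tau=\infty,\ (X^*)^2<\kappa U/(4\theta)\}$. By \eqref{eq:tau} and \eqref{eq:X},
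$$
\P(\Omega^c)\leq8e^{-c_2K/\theta}\leq8e^{-c_2\Lambda t}.
$$
There are at most $\theta$ generations. Summing \eqref{eq:var} therefore gives, on $\Omega$,
$$
KQ=25U\,D^1_{n,K}-\sum_{j=k}^nX_{j,0}^2\geq\sigma_k^2(\nu)-25\varepsilon U-\frac{\kappa U}4\geq\frac{\kappa U}2 .
$$
Put $\gamma=4\sqrt{tK/(\kappa U)}$. The increments of the stopped martingale $\gamma X$ are at most $12/\sqrt{\kappa\Lambda}$, which is at most $1/2$ for large $\Lambda$. For $|y|\leq1$ we have $1+y+y^2/3\leq e^y\leq1+y+y^2$. So a centered variable $Y$ with $|Y|\leq1$ satisfies $e^{\E[Y^2]/4}\leq\E[e^Y]\leq e^{\E[Y^2]}$. Applying this conditionally at each step gives
$$
\E[e^{\gamma\bar X-\gamma^2Q/4}]\geq1,\qquad\E[e^{2\gamma\bar X}]\leq e^{152\gamma^2U/K}=e^{C_1t},\qquad C_1=2432/\kappa.
$$
On $\Omega$ we have $\gamma^2Q/4\geq2t$. On $\Omega\cap\{\gamma\bar X<t\}$, the first integrand is therefore at most $e^{-t}\leq1/2$. By the Cauchy-Schwarz inequality,
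$$
\tfrac12\leq\E\big[e^{\gamma\bar X};\,\Omega^c\cup\{\gamma\bar X\geq t\}\big]\leq e^{C_1t/2}\,\P\big(\Omega^c\cup\{\gamma\bar X\geq t\}\big)^{1/2}.
$$
Thus, for large $\Lambda$,
$$
\P(\Omega\cap\{\gamma\bar X\geq t\})\geq\tfrac14e^{-C_1t}-8e^{-c_2\Lambda t}\geq\tfrac18e^{-C_1t}.
$$
On this event, \eqref{eq:ratio} gives $m_n(\varphi)-u\geq2t/(3\gamma)=\frac16\sqrt{\kappa Ut/K}$.
\end{proof}

\section{Technical Results for Finite Models}\label{app:finite}

The first lemma is classical (see Friedland \& Schneider 1980), and we recall the argument.

\begin{lem}\label{lem:growth}
Let $A$ be a finite non-negative matrix with spectral radius at most $1$. Let $d_A(x)$ be the largest number of classes of spectral radius $1$ that a path from $x$ can visit. If $d_A(x)\geq1$, then $A^l(1)(x)\asymp(l+1)^{d_A(x)-1}$ for $l\geq0$, with constants depending on $A$. If $d_A(x)=0$, then $A^l(1)(x)$ decays geometrically.
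\end{lem}

\begin{proof}
Split each path according to the classes it visits. By comparison with a positive eigenvector, paths of $l$ steps inside a class of spectral radius $\varrho$ have total weight $\mathcal{O}(\varrho^l)$. Convolving these bounds gives the upper estimates.

For the lower estimate, follow a path through $d_A(x)$ classes of radius $1$ and remain in the last of them. In each of the others, insert loops at a fixed state. Loops whose length is a given large multiple of the period have total weight bounded below, and so do paths of any given length inside the last class. There are of order $l^{d_A(x)-1}$ choices of loop lengths, and they give disjoint sets of paths.
\end{proof}

\begin{lem}\label{lem:finite}
Suppose that $R$ has a single final class $F$, which is basic and aperiodic. Take the full family, $0\leq m<n$ and $\Osc(\varphi)\leq1$. Then $\beta_{n-m}\lesssim(m+1)^{-1}$. Moreover, $\Sigma_{n-m}\lesssim1$ if $d\leq2$, and $\Sigma_{n-m}\lesssim(m+1)^{d-2}$ if $d\geq3$.

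If $d\geq3$, $m\geq1$ and $\varphi=\mathbb{I}_{\B\setminus F}$, then $\beta_{n-m}\gtrsim m^{-1}$ and $\Sigma_{n-m}\gtrsim m^{d-2}$.
\end{lem}

\begin{proof}
Rescaling $R$ changes none of these quantities, so let its spectral radius be $1$. Every state leads to $F$, so $d(x)\geq1$. Apply Lemma \ref{lem:growth} to $R$ and to its restriction to $\B\setminus F$. This gives
\begin{equation}\label{eq:growth}
R^l(1)(x)\asymp(l+1)^{d(x)-1},\qquad R^l(x,\B\setminus F)\asymp(l+1)^{d(x)-2}\quad\text{if }d(x)\geq2,
\end{equation}
while $R^l(x,\B\setminus F)$ decays geometrically if $d(x)=1$. In particular $\rho_{n-l}\lesssim(l+1)^{d-1}$.

For the upper bounds, subtract a constant from $\varphi$ so that it has mean zero under the left Perron probability vector of $R$ restricted to $F$. By the Perron-Frobenius theorem, $R^l(\varphi)$ decays geometrically on $F$. Now decompose paths at their first entrance to $F$ and use \eqref{eq:growth}. For some $a<1$, we obtain $|R^l(\varphi)(x)|\lesssim(l+1)^{d(x)-2}$ if $d(x)\geq2$, and $|R^l(\varphi)(x)|\lesssim a^l$ if $d(x)=1$. Thus $|f_{n-l}|\lesssim(l+1)^{-1}$ everywhere, and $|f_{n-l}(x)|\lesssim a^l$ if $d(x)=1$. This proves the bound on $\beta_{n-m}$. For $d\geq3$ it also gives
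$$
\Sigma_{n-m}\leq\sum_{l=0}^m\rho_{n-l}\beta_{n-l}^2\lesssim(m+1)^{d-2}.
$$

Let $d\leq2$, and start from $\mu$ at time $n-m$. Then $|u_{n-m}(\mu)|\lesssim(m+1)^{-1}$. Let $\alpha_l$ be the mass that $\mu_{n-l}$ gives to $\{x:d(x)=2\}$. By \eqref{eq:growth},
$$
\alpha_l\lesssim(m-l+1)^{-1},\qquad\mu_{n-l}(h_{n-l})\gtrsim\max\{1,\alpha_l(l+1)\}.
$$
On that set, $h_{n-l}|f_{n-l}-u_{n-m}(\mu)|\lesssim1$. The summand of $\sigma^2_{n-m}(\mu)$ at time $n-l$ is therefore at most a constant times
$$
a^{2l}+(m+1)^{-2}+\min\{\alpha_l,(l+1)^{-1}\}\lesssim a^{2l}+(m+1)^{-1}.
$$
Summing over $0\leq l\leq m$ gives $\Sigma_{n-m}\lesssim1$.

Finally, let $d\geq3$ and $\varphi=\mathbb{I}_{\B\setminus F}$. Pick $y\in F$, and a state $x$ with $d(x)=d$ that lies in a basic class $H$. Then $f_{n-m}(y)=0$, and $f_{n-m}(x)\gtrsim m^{-1}$ by \eqref{eq:growth}. This is the lower bound on $\beta_{n-m}$.

Let $\mu=(1-\alpha)\delta_y+\alpha\delta_x$ with $\alpha=(m+1)^{1-d}$. For $0\leq i\leq m$ we have $\mu R^i(1)\asymp1$ and $R^i(x,H)\gtrsim1$. By \eqref{eq:quad}, for $i\leq m/2$ the summand of $S_{n-m}(\mu)$ at time $n-m+i$ is at least a constant times $\alpha\,m^{2d-2}\asymp m^{d-1}$. So $S_{n-m}(\mu)\gtrsim m^d$, and Lemma \ref{lem:mix} gives $\Sigma_{n-m}\gtrsim m^{d-2}$.
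\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Amrein, M. \& K\"unsch, H. R. (2011). A variant of importance splitting for rare event estimation: fixed number of successes. \emph{ACM Trans. Model. Comput. Simul.}, 21.
\item Caffarel, M., Del Moral, P. \& de Montella, L. (2024). On the mathematical foundations of diffusion Monte Carlo. arXiv:2402.04642.
\item C\'erou, F., Del Moral, P. \& Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman-Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 47.
\item Champagnat, N. \& Villemonais, D. (2016). Exponential convergence to quasi-stationary distribution and $Q$-process. \emph{Probab. Theory Relat. Fields}, 164.
\item Champagnat, N. \& Villemonais, D. (2022). Quasi-stationary distributions in reducible state spaces. arXiv:2201.10151.
\item Del Moral, P. (2004). \emph{Feynman-Kac Formulae}. Springer.
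\item Del Moral, P. \& Gerber, M. (2026). A perturbation theory for Feynman-Kac models and their particle interpretations. arXiv:2610.21587.
\item Del Moral, P., Gerber, M. \& Jasra, A. (2026). A Lyapunov approach to uniform-in-time estimates for Feynman-Kac particle models. arXiv:2612.36283.
\item Del Moral, P. \& Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 37.
\item Del Moral, P., Jasra, A., Lee, A., Yau, C. \& Zhang, X. (2015). The alive particle filter and its use in particle Markov chain Monte Carlo. \emph{Stoch. Anal. Appl.}, 33.
\item Del Moral, P. \& Rio, E. (2011). Concentration inequalities for mean field particle models. \emph{Ann. Appl. Probab.}, 21.
\item Douc, R., Moulines, E. \& Olsson, J. (2014). Long-term stability of sequential Monte Carlo methods under verifiable conditions. \emph{Ann. Appl. Probab.}, 24.
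\item Eberle, A. \& Marinelli, C. (2013). Quantitative approximations of evolving probability measures and sequential Markov chain Monte Carlo methods. \emph{Probab. Theory Relat. Fields}, 155.
\item Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.}, 3.
\item Friedland, S. \& Schneider, H. (1980). The growth of powers of a nonnegative matrix. \emph{SIAM J. Algebraic Discrete Methods}, 1.
\item Jasra, A., Lee, A., Yau, C. \& Zhang, X. (2013). The alive particle filter. arXiv:1304.0151.
\item Journel, L. \& Rousset, M. (2024). The particle approximation of quasi-stationary distributions: concentration bounds in the uniform case. arXiv:2412.15820.
\item Le Gland, F. \& Oudjane, N. (2004). Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. \emph{Ann. Appl. Probab.}, 14.
\item Le Gland, F. \& Oudjane, N. (2006). A sequential particle algorithm that keeps the particle system alive. In \emph{Stochastic Hybrid Systems}. Springer.
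\item O\c{c}afrain, W. \& Villemonais, D. (2016). Non-failable approximation method for conditioned distributions. arXiv:1606.08978.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Whiteley, N. (2013). Stability properties of some particle filters. \emph{Ann. Appl. Probab.}, 23.
\end{list}

\end{document}
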